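\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\begin{document}

\title{A note on the exact rate of divergence of the Wald statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Dufour, Renault and Zinde-Walsh (2019) on divergence of the
Wald statistic is false as stated. This note gives a counterexample and a
short proof of a corrected theorem, which provides the exact rate for every
system of polynomial restrictions of full rank. It yields the 2019 bound in
every case where that bound is true, including all systems of two restrictions.
\end{abstract}

\section{The set-up and an example of non-divergence}

Consider the hypothesis $H_0:g(\theta)=0$, where $\theta\in\mathbb R^p$ and
$g=(g_1,\dots,g_q)'$, $q\le p$. The true value $\bar\theta$ satisfies $H_0$,
and we move the origin so that $\bar\theta=0$. The assumptions are those of
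Dufour, Renault and Zinde-Walsh (2019), hereafter DRZ.

\medskip
\textbf{Assumption 1.} \emph{As $T\to\infty$, the estimator $\hat\theta_T$ and
the covariance estimator $\hat V_T$ satisfy}
\[
Y_T:=\sqrt T\,\hat\theta_T\to_d Y\sim N(0,V),\qquad \hat V_T\to_p V,
\]
\emph{with $V$ symmetric and positive definite.}

\medskip
\textbf{Assumption 2.} \emph{The $g_i$ are polynomials, and their Jacobian
$G=\partial g/\partial\theta'$ has rank $q$.}

\medskip
The rank of a matrix of polynomials is the size of its largest minor that is
not the zero polynomial. A non-zero polynomial vanishes only on a Lebesgue null
set, so this is also the numerical rank at almost every point. The Wald
statistic is
\[
W_T=T\,g(\hat\theta_T)'\bigl[G(\hat\theta_T)\hat V_TG(\hat\theta_T)'\bigr]^{-1}
g(\hat\theta_T).
\]
Statements about $W_T$ refer to the event that the inverse exists. We shall see
that its probability tends to one.

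For one restriction, the limit of $W_T$ is determined by the lowest-degree part
of $g$ (Dufour et al., 2013; Drton and Xiao, 2016). For several restrictions,
Dufour et al.\ (2013) showed that $W_T$ can diverge under $H_0$. The theorem of
DRZ asserts that it always diverges, at least at a specified rate, when a rank
property called FRALD-T fails. That assertion cannot be proved at its stated
strength, because of the following example.

\medskip
\textbf{Example 1. Restrictions for which the Wald statistic converges.}

For $\theta=(a,b,c)'$ let
\[
g(\theta)=\begin{pmatrix}a^2\\ ab\\ b^2+c^3\end{pmatrix},\qquad
G(\theta)=\begin{pmatrix}2a&0&0\\ b&a&0\\ 0&2b&3c^2\end{pmatrix}.
\]
Assumption 2 holds, since $\det G=6a^2c^2$. Multiplying out shows that $g=Gv$
for $v(\theta)=(a/2,\,b/2,\,c/3)'$; this is Euler's identity for weighted
homogeneous polynomials. As $G$ is square, it cancels from the statistic:
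\[
W_T=v(Y_T)'\hat V_T^{-1}v(Y_T)\to_d v(Y)'V^{-1}v(Y).
\]
The limit is finite for every $V$. For $V=I_3$ it is
$Y_1^2/4+Y_2^2/4+Y_3^2/9$. Example 2 shows that FRALD-T nevertheless fails.

\section{The FRALD-T property and the claimed bound}

Let $\bar g_i$ be the non-zero homogeneous part of $g_i$ of lowest degree, and
let $d_i\ge1$ be that degree. Write $\bar G$ for the Jacobian of
$\bar g=(\bar g_1,\dots,\bar g_q)'$ and $r$ for the rank of $\bar G$.

\medskip
\textbf{Definition (FRALD and FRALD-T; DRZ).} \emph{The system $g$ has full
rank at lowest degrees (FRALD) if $r=q$. It has the FRALD-T property if $Sg$
has FRALD for some constant non-singular matrix $S$.}

\medskip
Replacing $g$ by $Sg$ does not change $W_T$. Like DRZ, we take $g$ in echelon
form, so that $\bar g_1,\dots,\bar g_q$ are linearly independent over
$\mathbb R$. Gaussian elimination on the coefficients of $g$, with monomials
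listed by increasing degree, produces this form. The lowest-degree part of any
non-zero combination of the $g_i$ is then a combination of the $\bar g_i$, so
no further $S$ can raise $r$. Hence FRALD-T fails exactly when $r<q$.

We write the scaling used by DRZ in terms of a real variable $t$, which stands
for $T^{-1/2}$. Define
\[
h_i(t,y)=t^{-d_i}g_i(ty),\qquad A=\frac{\partial h}{\partial y'},\qquad
M=AVA',\qquad w=h'M^{-1}h .
\]
The entries of $h$, $A$ and $M$ are polynomials in $(t,y)$, with
$h(0,y)=\bar g(y)$ and $A(0,y)=\bar G(y)$. Row $i$ of $A$ is $t^{1-d_i}$ times
row $i$ of $G(ty)$, so
\begin{equation}
w(t,y)=t^{-2}g(ty)'\bigl[G(ty)VG(ty)'\bigr]^{-1}g(ty). \label{w}
\end{equation}
Thus $w(T^{-1/2},Y_T)$ is the Wald statistic computed with $V$ in place of
$\hat V_T$.

The matrix $M(T^{-1/2},y)$ is called $M_T(y,V)$ in DRZ. They denote the orders
of its eigenvalues by $T^{-\beta_1},\dots,T^{-\beta_q}$ and set
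$\bar\beta=\max_l\beta_l$. In other words, \emph{the smallest eigenvalue has
exact order $T^{-\bar\beta}$ for almost every $y$.} The existence of such an
integer is proved independently below. Their theorem states that $r<q$ implies
$\bar\beta\ge1$ and
\begin{equation}
W_T>T^{\bar\beta}\mu_T,\qquad \mu_T\to_d\mu(Y),\qquad
\mu\ \text{continuous and positive a.e.} \label{claim}
\end{equation}

\textbf{Example 2 (Example 1 continued). FRALD-T fails, and so does
(\ref{claim}).}

The components of $\bar g=(a^2,ab,b^2)'$ are linearly independent and do not
involve $c$, so $r=2<3=q$. With any exponent $\bar\beta\ge1$, (\ref{claim})
would force $W_T\to_p\infty$. This contradicts Example 1.

\medskip
The argument in DRZ fails at one step. With
$\tilde\Delta=\operatorname{diag}(T^{\beta_l/2})$, it treats the eigenvalues of
$\tilde\Delta M\tilde\Delta$ as the rescaled eigenvalues of $M$, although the
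eigenvectors of $M$ need not be coordinate vectors. In Example 1 with $V=I_3$
the exponents are $(0,0,1)$. The last diagonal entry of
$\tilde\Delta M\tilde\Delta$ is $4Ty_2^2+9y_3^4$, which is unbounded.

The example also contradicts Theorem 4.1(b) of Dufour et al.\ (2013). There the
statistic is written as a ratio whose denominator tends to zero, but the
numerator can tend to zero too. Liu (2026) attributes the same divergence
statement to the journal version (Dufour et al., 2025), whose text we have not
consulted.

\section{The exact rate of the Wald statistic}

The method is to cancel powers of $t$ in a ratio of polynomials. It takes the
place of the four propositions in DRZ, and needs no characteristic polynomial,
induction over eigenvalues or separate treatment of exceptional covariance
matrices.

The ingredients are familiar. Dufour et al.\ (2013, Section 4) express the
statistic through an adjugate and a determinant. Drton and Xiao (2016,
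Proposition 2.1) pass to lowest-degree terms when $q=1$. Laurent expansion of
an inverse matrix is a standard device (Avrachenkov et al., 2001), and Grant
and Smith (2019) use a Laurent expansion for the generalised Anderson--Rubin
statistic. What we add is the comparison between the order of $w$ and the order
of $M^{-1}$. We begin with non-random statements; all proofs are in Section 4.

\medskip
\textbf{Proposition 1.} \emph{Let $P(t,y)$ be a non-zero symmetric matrix of
polynomials, possibly $1\times1$, and $Q(t,y)$ a non-zero polynomial. Suppose
that $P/Q$ is positive semidefinite wherever $Q\ne0$. Then there is an integer
$k$ such that, for almost every $y$, $t^{2k}P/Q$ has a non-zero positive
semidefinite limit as $t\to0$. The limit is rational in $y$.}

\medskip
By Assumption 2, $\det M$ is a non-zero polynomial. Apply Proposition 1 with
$Q=\det M$, first to $M^{-1}$ and then to $w$. For almost every $y$ we obtain
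\begin{equation}
t^{2\bar\beta}M(t,y)^{-1}\to K(y)\ne0,\qquad
t^{2\kappa}w(t,y)\to\nu(y)>0. \label{lead}
\end{equation}
This defines $K$, $\nu$ and the integer $\kappa$. The first exponent is the
$\bar\beta$ of DRZ, because the operator norm $\|M^{-1}\|$ is the reciprocal of
the smallest eigenvalue of $M$.

\medskip
\textbf{Corollary to Proposition 1.} \emph{We have $0\le\kappa\le\bar\beta$,
and $\bar\beta\ge1$ if and only if $r<q$. Moreover, $\kappa=\bar\beta$ if and
only if $\bar g'K\bar g\not\equiv0$, and then $\nu=\bar g'K\bar g$.}

\medskip
Neither exponent depends on $V$, since $V$ lies between two positive multiples
of $I_p$. (The matrix $U$ in Example 3 of DRZ, which suggests otherwise, is
singular: its determinant is $1-.98-.01-.01=0$.) Let $\operatorname{ord}f$ be
the lowest degree of a monomial in $f$. Taking $V=I_p$ in (\ref{w}) gives a
formula that does not require the echelon form:
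\[
\kappa=1+\tfrac12\operatorname{ord}\det(GG')
-\tfrac12\operatorname{ord}\bigl[g'\operatorname{adj}(GG')\,g\bigr].
\]

\textbf{Example 3. Every pair of integers $0\le\kappa<\bar\beta$ occurs.}

Take $g=(a^2,\,ab,\,b^2+a^k+c^m)'$ with $3\le k\le m$. Here $r=2$, so two
eigenvalues of $M$ have positive limits. Since
$\det A=2m\,t^{m-2}y_1^2y_3^{m-1}$, we get $\bar\beta=m-2$. On the other hand,
\[
G^{-1}g=\Bigl(\frac a2,\ \frac b2,\
\frac cm-\frac{(k-2)a^k}{2m\,c^{m-1}}\Bigr)',
\]
and (\ref{w}) gives $\kappa=m-k$.

\medskip
The next proposition, which the proof of the Theorem does not use, describes
what can be read from the lowest-degree terms alone. The relevant condition is
that $\bar g$ lie outside the column space of $\bar G$:
\begin{equation}
\operatorname{rank}\,[\,\bar G,\ \bar g\,]=r+1. \label{D}
\end{equation}

\textbf{Proposition 2.} \emph{Suppose that $r<q$.}

\emph{(a) If (\ref{D}) holds, then $\kappa\ge1$.}

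\emph{(b) If $r=q-1$, then $\kappa=\bar\beta$ if and only if (\ref{D}) holds.}

\emph{(c) If $q=2$, then (\ref{D}) holds and $\kappa=\bar\beta$.}

\emph{(d) If (\ref{D}) fails, then some system with the same $\bar g$ satisfies
Assumption 2 and has $\kappa=0$.}

\medskip
The condition $r=q-1$ in (b) cannot be dropped. The pair $(e,\,e^2+f^3)'$ in
two new parameters $e,f$ has $\bar\beta=1$, and so $\kappa=1$ by (c). Append it
to Example 3 with $k=m=4$, and take $V=I_5$. Then $M$ is block diagonal and
(\ref{D}) holds, but $\kappa=1$ and $\bar\beta=2$.

We now return to the statistic.

\medskip
\textbf{Theorem.} \emph{Let Assumptions 1 and 2 hold.}

\emph{(a) $T^{-\kappa}W_T\to_d\nu(Y)$, where $\nu$ is rational, hence
continuous a.e., and is positive a.e.}

\emph{(b) If FRALD-T fails, then $\bar\beta\ge1$, and the bound (\ref{claim})
holds if and only if $\bar g'K\bar g\not\equiv0$. In that case one can take
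$\mu=\bar g'K\bar g$, and the rate $T^{\bar\beta}$ is exact.}

\medskip
So $W_T$ has a limit distribution when $\kappa=0$, and otherwise diverges at
exactly the rate $T^\kappa$. The hypothesis added in (b) is necessary as well
as sufficient, so no true case of the DRZ theorem is lost.

By Proposition 2(c), that theorem is correct as stated for two restrictions,
and Example 1 has the smallest possible $q$. By parts (a) and (d), (\ref{D}) is
the weakest condition on $\bar g$ alone that guarantees divergence. The
divergent example in DRZ has $\bar g=(y_1,y_2,y_1y_2)'$ and $r=2$. It satisfies
(\ref{D}) and is covered by part (b).

\section{Proofs}

\textbf{Proof of Proposition 1.}

Write $P=t^iP_1$ and $Q=t^jQ_1$, where $P_1$ and $Q_1$ are polynomial and
neither vanishes identically at $t=0$. For almost every $y$,
\[
t^{j-i}\,\frac{P(t,y)}{Q(t,y)}=\frac{P_1(t,y)}{Q_1(t,y)}\longrightarrow
\frac{P_1(0,y)}{Q_1(0,y)}\ne0\qquad(t\to0).
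\]
Letting $t\downarrow0$ shows that the limit is positive semidefinite. If $j-i$
were odd, letting $t\uparrow0$ would show that it is also negative
semidefinite, hence zero. So $j-i=2k$ for an integer $k$. $\blacksquare$

\medskip
\textbf{Proof of the Corollary.}

For almost every $y$, the first limit in (\ref{lead}) gives
\[
t^{2\bar\beta}w=h'\bigl(t^{2\bar\beta}M^{-1}\bigr)h\to\bar g'K\bar g .
\]
Comparison with the second limit shows that $\kappa\le\bar\beta$. It also shows
that $\bar g'K\bar g$ equals $\nu$ if $\kappa=\bar\beta$, and equals $0$ if
$\kappa<\bar\beta$. Next, $w\ge\|h\|^2/\|M\|$, and the right side has a
positive limit a.e., so $\kappa\ge0$. Finally, $M\to\bar GV\bar G'$, which has
rank $r$ a.e. The smallest eigenvalue of $M$ therefore tends to zero a.e.\ if
and only if $r<q$. $\blacksquare$

\medskip
\textbf{Proof of Proposition 2.}

Fix $y$ outside a null set, so that (\ref{lead}) holds and $\bar G(y)$ and
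$[\bar G(y),\bar g(y)]$ attain their ranks as matrices of polynomials. Let $L$
be the column space of $\bar G(y)$, which is also that of
$\bar G(y)V\bar G(y)'$. Condition (\ref{D}) says that $\bar g(y)\notin L$.
Since $\bar\beta\ge1$, letting $t\to0$ in
$(t^{2\bar\beta}M^{-1})M=t^{2\bar\beta}I_q$ gives
\begin{equation}
L\subseteq\ker K(y). \label{ker}
\end{equation}

(a) Choose $u$ orthogonal to $L$ with $u'\bar g(y)=1$. Then $u'A=O(t)$, so
$u'Mu=O(t^2)$, while $u'h\to1$. The Cauchy--Schwarz inequality gives
$w\ge(u'h)^2/(u'Mu)$. Hence $t^2w$ stays away from zero, and $\kappa\ge1$.

(b) Here $L$ is a hyperplane and $K(y)\ne0$, so (\ref{ker}) is an equality.
Since $K(y)$ is positive semidefinite, $\bar g'K\bar g>0$ at $y$ if and only if
$\bar g(y)\notin L$. Apply the Corollary.

(c) As $\bar G\not\equiv0$, we have $r=1$. If (\ref{D}) failed, every minor
$\bar g_1\partial_j\bar g_2-\bar g_2\partial_j\bar g_1$ would vanish
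identically. Then $\bar g_2/\bar g_1$ would be constant on a ball where
$\bar g_1\ne0$, and the two polynomials would be proportional. This contradicts
the echelon form. Now apply (b).

(d) Reorder restrictions and parameters so that the upper left $r\times r$
block $B_{11}$ of $\bar G$ is non-singular. Put $g_i^*=\bar g_i$ for $i\le r$,
and $g_i^*=\bar g_i+\theta_i^{d_i+1}$ for $r<i\le q$. For this system the first
$q$ columns of $A$ form the matrix
\[
A_1=\begin{pmatrix}B_{11}&B_{12}\\ B_{21}&B_{22}+tD\end{pmatrix},\qquad
D=\operatorname{diag}\bigl((d_i+1)y_i^{d_i}\bigr)_{r<i\le q},
\]
where the $B_{ij}$ are blocks of $\bar G(y)$. Since $\bar G$ has rank $r$, we
have $B_{22}=B_{21}B_{11}^{-1}B_{12}$, so the Schur complement of $B_{11}$ in
$A_1$ is $tD$. Taking $t=1$ verifies Assumption 2. Block inversion gives
$A_1^{-1}=O(1/|t|)$ for almost every $y$. As
$M\succeq\lambda_{\min}(V)A_1A_1'$, it follows that $\bar\beta\le1$ for $g^*$.
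Because (\ref{D}) fails, (\ref{ker}) applied to $g^*$ gives
$\bar g'K\bar g\equiv0$. By the Corollary, $0\le\kappa<\bar\beta\le1$.
$\blacksquare$

\medskip
\textbf{Proof of the Theorem.}

(a) As in the proof of Proposition 1, $t^{2\kappa}w=P_1/Q_1$, where
$\det M=t^jQ_1$ and $Q_1(0,\cdot)\not\equiv0$. We have
$(T^{-1/2},Y_T)\to_d(0,Y)$, and $Q_1(0,Y)\ne0$ almost surely because $Y$ has a
density. Hence $G(\hat\theta_T)$ has rank $q$ with probability tending to one.
With $w_T=w(T^{-1/2},Y_T)$, the continuous mapping theorem gives
\[
T^{-\kappa}w_T\to_d\nu(Y).
\]
Let $E_T=V^{-1/2}\hat V_TV^{-1/2}-I_p$ and $\varepsilon_T=\|E_T\|\to_p0$. Then
$(1-\varepsilon_T)V\preceq\hat V_T\preceq(1+\varepsilon_T)V$.\footnote{Here
$\hat V_T$ is symmetric, as in the proofs of DRZ. Symmetry is not essential.
Put $u=\sqrt T(GVG')^{-1/2}g$ and $H=(GVG')^{-1/2}GV^{1/2}$, evaluated at
$\hat\theta_T$. Then $HH'=I_q$, $u'u=w_T$ and $W_T=u'(I_q+HE_TH')^{-1}u$, so
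again $W_T=w_T(1+o_p(1))$.} Inversion reverses the order of positive definite
matrices, so for $\varepsilon_T<1$,
\[
\frac{w_T}{1+\varepsilon_T}\le W_T\le\frac{w_T}{1-\varepsilon_T}.
\]
Slutsky's theorem now gives (a).

(b) By the Corollary, $\bar\beta\ge1$. If $\bar g'K\bar g\not\equiv0$, then
$\kappa=\bar\beta$, and (a) gives (\ref{claim}) with
$\mu_T=T^{-\bar\beta}W_T-1/T$ and $\mu=\nu=\bar g'K\bar g$. Otherwise
$\kappa<\bar\beta$, and (a) gives $T^{-\bar\beta}W_T\to_p0$. Any limit in
distribution of variables $\mu_T<T^{-\bar\beta}W_T$ is then non-positive almost
surely, so (\ref{claim}) fails. $\blacksquare$

\end{document}
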